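# The Optimal Linear Rate of Iterative Thresholding for Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-penalized Gaussian likelihood is usually optimized by alternating a matrix operation, such as inversion, with an entrywise one, such as soft thresholding. Guillot, Rajaratnam, Rolfs, Maleki and Wong proved that one such method, G-ISTA, converges linearly. Their iteration bound is of order $p(\beta/\alpha)^2\log(1/\varepsilon)$, where $p$ is the dimension and $\alpha,\beta$ are a priori eigenvalue bounds for the solution. This paper determines the best worst-case rate for methods of this type: it is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the solution itself. A reflected version of G-ISTA comes arbitrarily close to this rate with no knowledge of the solution. It reaches relative error $\varepsilon$ in $O(\kappa\log^2(2\kappa)+\kappa\log(1/\varepsilon))$ iterations, whatever the dimension. Conversely, we construct sample covariance matrices on which no method that alternates arbitrary matrix algebra with arbitrary entrywise operations achieves a better rate.

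## 1 Introduction

When many variables are measured on few samples, their dependence can be estimated only under structural assumptions. A common one is that the inverse covariance matrix is sparse. For Gaussian data its zeros are the conditional independences among the variables, so a sparse estimate also supplies a graphical model. Given a $p\times p$ sample covariance matrix $S\succeq0$ and a penalty $\rho>0$, the standard estimator [2] is

$$
\Theta^*=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\rho\|\Theta\|_1, \tag{1}
$$

where $\langle S,\Theta\rangle=\operatorname{Tr}(S\Theta)$ and $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. The minimizer exists, is unique, and is characterized by

$$
(\Theta^*)^{-1}=S+Z,\qquad Z\in\rho\,\partial\|\Theta^*\|_1. \tag{2}
$$

Guillot et al. [10] solve (1) by a proximal gradient method, G-ISTA. Their main theorem states the linear rate

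$$
1-\frac{2\alpha^2}{\alpha^2+(\beta+\sqrt p\,(\beta-\alpha))^2}, \tag{3}
$$

where $\alpha=1/(\|S\|_2+p\rho)$ and $\beta\le p/\rho$ are computable numbers with $\alpha I\preceq\Theta^*\preceq\beta I$. They relate this rate to the conditioning of $\Theta^*$. However, $\beta/\alpha$ can exceed the condition number by a factor of order $p^2$. Moreover, in (3) this ratio is squared and multiplied by $p$.

This paper finds the exact dependence of the best achievable rate on the condition number. Write

$$
\kappa=\frac{\lambda_{\max}(\Theta^*)}{\lambda_{\min}(\Theta^*)},\qquad q(K)=\frac{K-1}{K+1}\le e^{-2/K}.
$$

We propose a reflected version of G-ISTA, called RG-ISTA. An iteration consists of one soft thresholding and one eigendecomposition, so it costs $O(p^3)$ operations, as in G-ISTA. The inputs are $S$, $\rho$ and an arbitrary number $\omega\in(1,2]$. Theorem 2 shows that the output $\hat T_t$ after $t$ iterations satisfies

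$$
\|\hat T_t-\Theta^*\|_F\le q(\omega^2\kappa)^{\,t-t_0}\|\Theta^*\|_F,\qquad t_0=O\!\left(\frac{\kappa\log^2(2\kappa)}{(\omega-1)^2}\right). \tag{4}
$$

None of $p$, $\alpha$, $\beta$ appears, even inside a logarithm. Theorem 3 shows that the limiting rate $q(\kappa)$ cannot be improved within a class that contains G-ISTA with any step sizes, its momentum variants, its dual version and ADMM. The lower bound holds even for methods that know $\Theta^*$ when choosing their parameters.

Earlier results are reviewed in Section 2, and the algorithm is derived in Section 3. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The longer proofs are in the supplementary material.

## 2 Prior Work

Solvers for (1) work either with the covariance matrix (dual methods) or with its inverse (primal methods). We review the guarantees for each, and then the general results on which this paper draws.

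### 2.1 Dual Methods

Block coordinate methods for the dual were introduced by Banerjee et al. [2] and Friedman et al. [7]; the latter is known as glasso. The first-order methods of d'Aspremont et al. [5] and Lu [14] need $O(1/\varepsilon)$ and $O(1/\sqrt\varepsilon)$ iterations, respectively. Dalal and Rajaratnam [4] prove linear convergence of G-AMA, a dual proximal gradient method. As in (3), their rate involves the squared ratio of bounds on the eigenvalues of all iterates.

### 2.2 Primal Methods

Scheinberg et al. [18] obtain a sublinear rate for alternating linearization. Davanloo Tajbakhsh et al. [6] obtain linear convergence of ADMM for a weighted form of (1), using a priori eigenvalue bounds. Proximal Newton methods, such as QUIC [11] and that of Tran-Dinh et al. [19], converge quadratically near the solution. Each of their steps is a lasso problem in about $p^2/2$ variables, so their iteration counts are not comparable with those studied here.

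### 2.3 General Methods and Lower Bounds

Consider the sum of a convex function and a $\mu$-strongly convex function with $L$-Lipschitz gradient. Accelerated gradient methods minimize it in $O(\sqrt{L/\mu}\log(1/\varepsilon))$ iterations [16, 20]. Giselsson and Boyd [9] show that Peaceman–Rachford splitting [13] with step $1/\sqrt{\mu L}$ has rate $q(\sqrt{L/\mu})$.

These results apply to (1) if an interval $[a,b]$ containing the spectrum of $\Theta^*$ is known and the objective is modified outside it. They then give the rate $q(b/a)$. Theorem 1 below is a form of this fact, and we do not claim it as new. With the computable interval $[\alpha,\beta]$, the resulting iteration bound still grows polynomially in $p$. We know of no earlier global bound for (1) that depends on $\kappa$ alone and requires no such interval.

Our search for an interval borrows two ideas. Nesterov [16] tests a guessed constant against the decay of the gradient mapping, and logarithmic grids over unknown constants are used in [1, 17].

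Classical lower bounds [15] choose a difficult objective and hide it behind an oracle. They do not apply to (1), where the log-determinant and the penalty are fixed and $S$ is known. Our construction keeps their idea of a chain along which a method advances one link per step. The class of methods we consider is an optimization counterpart of the walk refinement of Lichter, Ponomarenko and Schweitzer [12]. Our use of parity to slow it down is inspired by the graph constructions of [3, 8].

## 3 Methodology

We first recall the splitting scheme, and then express it through the G-ISTA step.

### 3.1 General Peaceman–Rachford Splitting

For a proper closed convex function $g$, let $\operatorname{prox}_g(x)$ be the minimizer of $g(y)+\frac12\|x-y\|^2$. Both $\operatorname{prox}_g$ and the reflection $2\operatorname{prox}_g-\mathrm{Id}$ are nonexpansive [9, 13]. Peaceman–Rachford splitting minimizes $f+g$ by applying the reflections of $\zeta f$ and $\zeta g$ in turn, for a step size $\zeta>0$.

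### 3.2 Reflected Graphical Iterative Shrinkage Thresholding (RG-ISTA)

On symmetric matrices, take $f(\Theta)=-\log\det\Theta$ and $g(\Theta)=\langle S,\Theta\rangle+\rho\|\Theta\|_1$. Let $\eta_\tau$ denote entrywise soft thresholding, $x\mapsto\operatorname{sgn}(x)(|x|-\tau)_+$. The G-ISTA step is

$$
G_\zeta(\Theta)=\eta_{\zeta\rho}\big(\Theta-\zeta(S-\Theta^{-1})\big)=\operatorname{prox}_{\zeta g}(\Theta+\zeta\Theta^{-1}).
$$

By (2), $G_\zeta(\Theta^*)=\Theta^*$ for every $\zeta>0$.

For $0<a<b$, let $\operatorname{clip}_{[a,b]}$ be the projection of $\mathbb R$ onto $[a,b]$, and put

$$
\psi_{a,b}(y)=\operatorname{clip}_{[a,b]}\Big(\tfrac12\big(y+\sqrt{y^2+4ab}\,\big)\Big).
$$

These two functions act on a symmetric matrix through its eigenvalues. The basic iteration is

$$
T_t=G_{ab}(\Theta_t),\qquad \Theta_{t+1}=\psi_{a,b}\big(2T_t-\Theta_t-ab\,\Theta_t^{-1}\big). \tag{5}
$$

This is a G-ISTA step of length $ab$, in place of the safe length $a^2$, followed by a spectral correction. Without the clipping it is Peaceman–Rachford splitting. One eigendecomposition yields both $\Theta_{t+1}$ and its inverse.

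#### 3.2.1 Choice of the interval, $[a,b]$

The diagonal of $\Theta^*$ is positive, so (2) gives $\operatorname{Tr}((\Theta^*)^{-1})=\operatorname{Tr}S+p\rho$. Hence

$$
m=\frac{p}{\operatorname{Tr}S+p\rho}
$$

is the harmonic mean of the eigenvalues of $\Theta^*$. In particular, $\lambda_{\min}(\Theta^*)\le m\le\lambda_{\max}(\Theta^*)$. Since $pm\le\operatorname{Tr}\Theta^*$, we also have $\|mI-\Theta^*\|_F\le\|\Theta^*\|_F$.

Algorithm 1 tries intervals around $m$ in order of increasing ratio $b/a$. It keeps an interval for as long as the residual decays as fast as it would on a correct one. It also records the best iterate so far, so that progress made on a wrong interval is retained.

> **Algorithm 1: RG-ISTA for Problem (1)**
>
> **Input:** $S$, $\rho$, and a grid ratio $\omega\in(1,2]$.
>
> Initialize the record: $\hat\Theta=mI$, $\hat T=G_{m^2}(mI)$, $\hat r=\|\hat T-\hat\Theta\|_F$.
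>
> **For** $n=1,2,\dots$ and, for each $n$, **for** $i=0,\dots,n$:
>
> 1. *Open an interval.* Set $a=m\omega^{-i}$, $b=m\omega^{n-i}$, $K=\omega^n$, $\Theta=\operatorname{clip}_{[a,b]}(\hat\Theta)$ and $R=4K^5\hat r$.
> 2. *Threshold.* Set $T=G_{ab}(\Theta)$ and $r=\|T-\Theta\|_F$. If $r<\hat r$, replace $(\hat\Theta,\hat T,\hat r)$ by $(\Theta,T,r)$.
> 3. *Test.* If $r>R$, move to the next pair $(n,i)$.
> 4. *Reflect.* Replace $\Theta$ by $\psi_{a,b}(2T-\Theta-ab\,\Theta^{-1})$ and $R$ by $q(K)R$. Return to Step 2.
>
> **Output** after $t$ executions of Step 2: the current $\hat T$, denoted $\hat T_t$.

The output is a thresholded matrix. It is positive definite once its error is below $\lambda_{\min}(\Theta^*)$.

## 4 Convergence Analysis

We begin with a known interval, then remove that assumption, and finally show that the rate obtained is the best possible. Exact arithmetic is assumed throughout.

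**Theorem 1.** *Let $0<a<b$ and $K=b/a$. If the spectra of $\Theta_0$ and $\Theta^*$ lie in $[a,b]$, then the iterates (5) satisfy*

$$
\max\{\|\Theta_t-\Theta^*\|_F,\ \|T_t-\Theta^*\|_F\}\le K\,q(K)^t\,\|\Theta_0-\Theta^*\|_F\qquad(t\ge0).
$$

*Proof.* See Section A.2. The rate is that of [9] with $\mu=b^{-2}$ and $L=a^{-2}$. ∎

The next result replaces (3).

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p$, $S\succeq0$, $\rho>0$, $\omega\in(1,2]$ and $t\ge0$, Algorithm 1 satisfies*

$$
\|\hat T_t-\Theta^*\|_F\le\left(\frac{\omega^2\kappa-1}{\omega^2\kappa+1}\right)^{t-t_0}\|mI-\Theta^*\|_F,\qquad t_0=\frac{C\kappa\log^2(2\kappa)}{(\omega-1)^2}.
$$

*Proof.* See Section A.3. ∎

**Remark 1.** Let $\rho=1$ and let $S$ be diagonal with entries in $[1,2]$. Then $\kappa\le3/2$, while the bounds of [10, Lemma 1] have $\alpha\asymp1/p$ and $\beta\asymp p$. The rate (3) gives order $p^5\log(1/\varepsilon)$ iterations, and the rate $q(\beta/\alpha)$ gives order $p^2\log(1/\varepsilon)$. Theorem 2 gives $O(\log(1/\varepsilon))$.

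A sharper analysis of G-ISTA with a constant step could not give Theorem 2. For diagonal $S$, the derivative of $G_\zeta$ at $\Theta^*$ has the numbers $1-\zeta/(\Theta^*_{ii})^2$ among its eigenvalues. Its spectral radius is therefore at least $q(\kappa^2)$ for every $\zeta$.

To state the lower bound, let $\mathcal M$ be a set of $p\times p$ matrices, and define two enlargements of it.

- $\operatorname{alg}(\mathcal M)$ is the algebra generated by $\mathcal M$ and $I$. By polynomial interpolation, it contains every spectral function of each of its symmetric elements. This includes inverses, square roots and eigenvalue clipping.
- $\operatorname{ent}(\mathcal M)$ consists of all matrices with entries $\phi(A^{(1)}_{ij},\dots,A^{(r)}_{ij})$. Here $r$ is arbitrary, $A^{(1)},\dots,A^{(r)}\in\mathcal M$, and $\phi:\mathbb R^r\to\mathbb R$ is any function.

Now define the increasing sets

$$
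\mathcal M_0=\operatorname{ent}(\{I,S\}),\qquad \mathcal M_{t+1}=\operatorname{ent}(\operatorname{alg}(\mathcal M_t)).
$$

A *spectral–entrywise method* is one whose output after $t$ steps belongs to $\mathcal M_t$.

There is no restriction on how coefficients and scalar functions are chosen. Line searches, Barzilai–Borwein steps, momentum, restarts and unlimited memory are thus free. G-ISTA, its accelerated variants, G-AMA, ADMM and Algorithm 1 are all spectral–entrywise methods, with one step per iteration, when started in $\mathcal M_0$. The usual starting points $I$, $S+\rho I$ and $\operatorname{diag}(1/(S_{ii}+\rho))$ lie in $\mathcal M_0$.

**Theorem 3.** *Let $\kappa>1$ and let $k\ge1$ be an integer. There are $p\le256(k+1)^2$, a $p\times p$ matrix $S\succ0$ and $\rho>0$ such that the solution of (1) has condition number exactly $\kappa$, and every $\Theta\in\mathcal M_k$ satisfies*

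$$
\|\Theta-\Theta^*\|_F\ge\frac{q(\kappa)^{k+2}}{600\,\kappa\,k^{3/2}}\,\|\Theta^*\|_F,\qquad
\|\Theta-\Theta^*\|_2\ge\frac{q(\kappa)^{k+2}}{100\,\kappa\,k}\,\|\Theta^*\|_2.
$$

*Proof.* See Section A.4. ∎

Any $S\succ0$ is the sample covariance matrix of the $p$ columns of $\sqrt p\,S^{1/2}$, so these instances arise from data.

Let $\mathcal T(\kappa,\varepsilon)$ be the least $t$ such that some spectral–entrywise method achieves $\|\Theta-\Theta^*\|_F\le\varepsilon\|\Theta^*\|_F$ after $t$ steps on every instance, of any dimension, whose solution has condition number at most $\kappa$.

**Theorem 4.** *For each fixed $\kappa>1$, as $\varepsilon\to0$,*

$$
\mathcal T(\kappa,\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\frac{\kappa+1}{\kappa-1}}.
$$

*Furthermore, there is an absolute constant $C'$ such that $\mathcal T(\kappa,\varepsilon)\asymp\kappa\log(1/\varepsilon)$ uniformly for $\kappa\ge2$ and $\log(1/\varepsilon)\ge C'\log^2\kappa$. Algorithm 1 attains both upper bounds without knowing $\kappa$.*

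*Proof.* Put $\ell=\log(1/\varepsilon)$, and assume $\ell\ge1$. By (4),

$$
\mathcal T(\kappa,\varepsilon)\le1+t_0+\frac{\ell}{\log(1/q(\omega^2\kappa))}.
$$

For fixed $\kappa$, the choice $\omega=1+\ell^{-1/3}$ gives $t_0=O(\ell^{2/3})$ and $q(\omega^2\kappa)\to q(\kappa)$. This proves the first upper bound. The choice $\omega=2$ proves the second.

Conversely, if $k\ge1$ steps suffice, then Theorem 3 gives

$$
(k+2)\log(1/q(\kappa))+\log(600\,\kappa k^{3/2})\ge\ell.
$$

We may assume $k\le\kappa\ell$, since otherwise both lower bounds hold. The second term is then $O(\log(2\kappa\ell))$. For fixed $\kappa$ it is $o(\ell)$, which proves the first lower bound. In the uniform range it is at most $\ell/2$ when $C'$ is large, and $\log(1/q(\kappa))\le4/\kappa$. Hence $k+2\ge\kappa\ell/8$. ∎

## 5 Conclusion

For methods that alternate matrix algebra with entrywise operations, the optimal worst-case linear rate for (1) is $(\kappa-1)/(\kappa+1)$. A long G-ISTA step followed by a spectral correction approaches this rate with no eigenvalue bounds and no dependence on the dimension.

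The lower bound does not cover methods that single out coordinates by their labels, such as glasso or the inner loop of QUIC, and it is not a bound on arithmetic complexity. We do not know whether the additive term $\kappa\log^2(2\kappa)$ in Theorem 2 can be reduced. The results are theoretical, and no claim is made about running times in practice.

## References

[1] B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268, 2023.

[2] O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.*, 9:485–516, 2008.

[3] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

[4] O. Dalal and B. Rajaratnam. G-AMA: sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034, 2014.

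[5] A. d'Aspremont, O. Banerjee and L. El Ghaoui. First-order methods for sparse covariance selection. *SIAM J. Matrix Anal. Appl.*, 30:56–66, 2008.

[6] S. Davanloo Tajbakhsh, N. S. Aybat and E. del Castillo. On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. arXiv:1405.5576, 2014.

[7] J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9:432–441, 2008.

[8] M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.

[9] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62:532–544, 2017.

[10] D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532, 2012.

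[11] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. *NIPS*, 2011.

[12] M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. arXiv:1905.03008, 2019.

[13] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[14] Z. Lu. Smooth optimization approach for sparse covariance selection. *SIAM J. Optim.*, 19:1807–1827, 2009.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 140:125–161, 2013.

[17] V. Roulet and A. d'Aspremont. Sharpness, restart and acceleration. arXiv:1702.03828, 2017.

[18] K. Scheinberg, S. Ma and D. Goldfarb. Sparse inverse covariance selection via alternating linearization methods. *NIPS*, 2010.

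[19] Q. Tran-Dinh, A. Kyrillidis and V. Cevher. Composite self-concordant minimization. arXiv:1308.2867, 2013.

[20] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

## A Supplementary material

### A.1 Spectral functions and the residual

The first lemma is standard.

**Lemma 1.** *Let $A,B$ be symmetric. Suppose that $|\phi_1(\lambda)-\phi_1(\mu)|\le c\,|\phi_2(\lambda)-\phi_2(\mu)|$ for every eigenvalue $\lambda$ of $A$ and $\mu$ of $B$. Then*

$$
\|\phi_1(A)-\phi_1(B)\|_F\le c\,\|\phi_2(A)-\phi_2(B)\|_F.
$$

*Proof.* Take orthonormal eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$. For any $\phi$,

$$
u_i^T(\phi(A)-\phi(B))v_j=(\phi(\lambda_i)-\phi(\mu_j))\,u_i^Tv_j.
$$

Square and sum over $i,j$. ∎

**Lemma 2.** *Let the spectra of $\Theta$ and $\Theta^*$ lie in $[l,u]\subset(0,\infty)$, let $\zeta\in[l^2,u^2]$, and put $r=\|G_\zeta(\Theta)-\Theta\|_F$. Then*

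$$
r\le2(u/l)^2\|\Theta-\Theta^*\|_F\qquad\text{and}\qquad\|\Theta-\Theta^*\|_F\le2(u/l)^2\,r.
$$

*Proof.* Write $D=\Theta-\Theta^*$, $W=\Theta^{-1}$, $W^*=(\Theta^*)^{-1}$, $T=G_\zeta(\Theta)$ and $\Delta=T-\Theta$. Note that $W^*-W=WDW^*$.

For $\lambda,\mu\in[l,u]$ we have $|1-\zeta/(\lambda\mu)|\le(u/l)^2$. Nonexpansiveness of $\operatorname{prox}_{\zeta g}$ and Lemma 1 therefore give $\|T-\Theta^*\|_F\le(u/l)^2\|D\|_F$. The first inequality follows.

For the second, $W-\Delta/\zeta\in\partial g(T)$ and $W^*\in\partial g(\Theta^*)$. Monotonicity of $\partial g$ gives

$$
0\le\langle-\zeta WDW^*-\Delta,\ D+\Delta\rangle.
$$

Consequently,

$$
\frac{\zeta}{u^2}\|D\|_F^2\le\zeta\langle WDW^*,D\rangle\le-\langle\Delta,\ D+\zeta WDW^*\rangle\le r\Big(1+\frac\zeta{l^2}\Big)\|D\|_F.
$$

Thus $\|D\|_F\le(u^2/\zeta+u^2/l^2)\,r\le2(u/l)^2r$. ∎

### A.2 Proof of Theorem 1

Put $\zeta=ab$, $q=q(K)$ and $\phi_\pm(\lambda)=\lambda\pm\zeta/\lambda$. Then

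$$
\phi_\pm(\lambda)-\phi_\pm(\mu)=(\lambda-\mu)\Big(1\mp\frac{\zeta}{\lambda\mu}\Big),
$$

and $\zeta/(\lambda\mu)\in[1/K,K]$ for $\lambda,\mu\in[a,b]$. Every $\Theta_t$ has its spectrum in $[a,b]$. With $d_t=\|\phi_-(\Theta_t)-\phi_-(\Theta^*)\|_F$, Lemma 1 gives

$$
\|\phi_+(\Theta_t)-\phi_+(\Theta^*)\|_F\le q\,d_t, \tag{6}
$$

$$
(1+1/K)\|\Theta_t-\Theta^*\|_F\le d_t\le(1+K)\|\Theta_t-\Theta^*\|_F. \tag{7}
$$

The reflection $2\operatorname{prox}_{\zeta g}-\mathrm{Id}$ sends $\phi_+(\Theta_t)$ to $Y_t=2T_t-\phi_+(\Theta_t)$, and sends $\phi_+(\Theta^*)$ to $\phi_-(\Theta^*)$. By (6), $\|Y_t-\phi_-(\Theta^*)\|_F\le q\,d_t$.

The function $\phi_-$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, with inverse $y\mapsto\frac12(y+\sqrt{y^2+4\zeta})$. It maps $[a,b]$ onto $[a-b,b-a]$. Hence

$$
\phi_-(\Theta_{t+1})=\operatorname{clip}_{[a-b,\,b-a]}(Y_t).
$$

This clipping fixes $\phi_-(\Theta^*)$ and is nonexpansive by Lemma 1. Therefore $d_{t+1}\le q\,d_t$, and (7) gives the bound for $\Theta_t$. Finally, (6) and nonexpansiveness of $\operatorname{prox}_{\zeta g}$ give

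$$
\|T_t-\Theta^*\|_F\le q\,d_t\le(K-1)q^t\|\Theta_0-\Theta^*\|_F.\qquad∎
$$

### A.3 Proof of Theorem 2

Put $\bar\kappa=\omega^2\kappa$ and $Q=q(\bar\kappa)$. Let $\bar n$ be the largest integer with $\omega^{\bar n}\le\bar\kappa$. We first bound the intervals that are tried, and then the number of iterations lost on each.

**Lemma 3.** *Algorithm 1 only opens intervals with $n\le\bar n$.*

*Proof.* Let

$$
i=\lceil\log_\omega(m/\lambda_{\min}(\Theta^*))\rceil,\qquad i'=\lceil\log_\omega(\lambda_{\max}(\Theta^*)/m)\rceil,\qquad n=\max\{i+i',1\}.
$$

Then $n\le\bar n$, and the interval $[a,b]$ indexed by $(n,i)$ contains the spectrum of $\Theta^*$. It suffices to show that this interval, if opened, is never abandoned.

When it is opened, the record comes from the initialization or from an earlier interval. Thus the spectra of $\hat\Theta$ and $\Theta^*$ lie in $[m/K,mK]$, and the step size that produced $\hat r$ lies in $[m^2/K^2,m^2K^2]$. Lemma 2 gives $\|\hat\Theta-\Theta^*\|_F\le2K^4\hat r$. By Lemma 1, clipping to $[a,b]$ does not increase this distance.

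Number the executions of Step 2 on this interval by $j=0,1,\dots$. By Theorem 1, the $j$th residual is at most $2Kq(K)^j\cdot2K^4\hat r$, with $\hat r$ taken at the opening. This is the current value of $R$, so the test never fails. ∎

**Lemma 4.** *Suppose an interval with ratio $K=\omega^n$ is opened when the record residual is $r'$. After $s\ge0$ executions of Step 2 on this interval,*

$$
\hat r\le Q^{\,s-\sigma_n}r',\qquad\text{where }\ \sigma_n=2+\tfrac K2\log(4K^5).
$$

*Proof.* If $s\le\sigma_n$, the claim follows from $\hat r\le r'$. Otherwise $s\ge2$, and the execution numbered $s-2$ passed the test. Since $q(K)\le e^{-2/K}$,

$$
\hat r\le4K^5q(K)^{s-2}r'\le q(K)^{s-\sigma_n}r'.
$$

The exponent is positive, and $q(K)\le Q$ by Lemma 3. ∎

Let $\hat r_t$ be the record residual after $t$ executions in total. Multiplying the bounds of Lemma 4 over all intervals opened so far gives

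$$
\hat r_t\le Q^{\,t-\sigma}\hat r_0,\qquad\sigma=\sum_{n=1}^{\bar n}(n+1)\sigma_n.
$$

Lemma 2 on $[\lambda_{\min}(\Theta^*),\lambda_{\max}(\Theta^*)]$ gives $\hat r_0\le2\kappa^2\|mI-\Theta^*\|_F$. Lemma 2 on $[m/\bar\kappa,m\bar\kappa]$ gives $\|\hat T_t-\Theta^*\|_F\le(1+2\bar\kappa^4)\hat r_t$. Therefore

$$
\|\hat T_t-\Theta^*\|_F\le6\bar\kappa^6Q^{\,t-\sigma}\|mI-\Theta^*\|_F\le Q^{\,t-t_1}\|mI-\Theta^*\|_F,
$$

where $t_1=\sigma+\frac{\bar\kappa}2\log(6\bar\kappa^6)$.

To bound $t_1$, note that $\bar\kappa\le4\kappa$ and $\log\omega\ge(\omega-1)/2$. Also,

$$
\sigma_n\le3\omega^n(1+\log\bar\kappa),\qquad\sum_{n=1}^{\bar n}\omega^n\le\frac{2\bar\kappa}{\omega-1},\qquad\bar n+1\le\frac{3+2\log\kappa}{\omega-1}.
$$

Hence $t_1\le C\kappa\log^2(2\kappa)/(\omega-1)^2$ for an absolute constant $C$. ∎

### A.4 Proof of Theorem 3

The proof has three parts. We first build a chain of orthogonal matrix directions that a spectral–entrywise method can reach only in order. We then choose $\Theta^*$ with coefficients that decay along the chain at nearly the rate $q=q(\kappa)$. Finally, we choose the subgradient $Z$ in (2) to cancel the interior of the chain from $S$.

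#### The chain

Let $N=2k+1$. Let $M=2^d$ be the power of two with $4N+4<M\le8N+8$, and put $V=\mathbb F_2^d$ and $p=M^2$. Then $M\le16(k+1)$.

Choose $x_0,\dots,x_{N+1}\in V$ so that these elements and the sums

$$
y_j=x_j+x_{j+1}\qquad(0\le j\le N)
$$

are all distinct and nonzero. This can be done greedily. Start with any $x_0\ne0$. Given $U=\{0,x_0,\dots,x_j,y_0,\dots,y_{j-1}\}$, take $x_{j+1}$ outside $U\cup(x_j+U)$, a set of at most $4N+4$ elements. Then $x_{j+1},y_j\notin U$, and they differ because $x_j\neq0$.

For $h,c\in V$, let $\chi_c(v)=(-1)^{c\cdot v}$. Define $M\times M$ matrices $P_h,\Pi_c$ and $p\times p$ matrices $E(h,c)$ by

$$
(P_h)_{uu'}=\mathbf 1\{u+u'=h\},\qquad(\Pi_c)_{vv'}=\frac{\chi_c(v+v')}M,\qquad E(h,c)=P_h\otimes\Pi_c.
$$

The $P_h$ are symmetric and satisfy $P_hP_{h'}=P_{h+h'}$. The $\Pi_c$ are mutually orthogonal rank-one projections with sum $I$. Hence the $E(h,c)$ are symmetric and pairwise orthogonal, and each has $M$ nonzero singular values, all equal to $1$. With $\circ$ denoting the entrywise product,

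$$
E(h,c)E(h',c')=\mathbf 1\{c=c'\}\,E(h+h',c), \tag{8}
$$

$$
E(h,c)\circ E(h',c')=\mathbf 1\{h=h'\}\,M^{-1}E(h,c+c'). \tag{9}
$$

For $\Lambda\subset V\times V$, let $[\Lambda]$ be the span of the $E(h,c)$ with $(h,c)\in\Lambda$. Write $\Lambda(\cdot,c)=\{h:(h,c)\in\Lambda\}$ and $\Lambda(h,\cdot)=\{c:(h,c)\in\Lambda\}$ for its slices.

**Lemma 5.** *If every $\Lambda(\cdot,c)$ is a subgroup of $V$, then $\operatorname{alg}([\Lambda])=[\Lambda]$. If every $\Lambda(h,\cdot)$ is a subgroup, then $\operatorname{ent}([\Lambda])=[\Lambda]$.*

*Proof.* In the first case, $[\Lambda]$ contains $I=\sum_cE(0,c)$ and is closed under products by (8). In the second, it contains the all-ones matrix $M\sum_hE(h,0)$ and is closed under $\circ$ by (9). It is thus closed under entrywise polynomials. Finitely many matrices have finitely many entries, and on a finite set every function agrees with a polynomial. ∎

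The links of the chain are

$$
z_{2j}=(x_j,x_j),\qquad z_{2j+1}=(x_{j+1},x_j)\qquad(0\le j\le N).
$$

For $s\ge0$, let $\Lambda_s$ consist of

- all pairs $(h,0)$ and $(0,c)$;
- the pairs $(y_j,x_j)$ for $0\le j\le N$, and $(x_j,y_{j-1})$ for $1\le j\le N$;
- the links $z_i$ with $i\le s$ or $i\ge2N+1-s$.

**Lemma 6.** *If $S\in[\Lambda_0]$, then $\mathcal M_t\subset[\Lambda_{2t}]$ for all $t\ge0$.*

*Proof.* Let $s$ be odd. Then $z_{2j}\in\Lambda_s$ if and only if $z_{2j+1}\in\Lambda_s$. Since the $x_j$ and $y_j$ are distinct and nonzero,

$$
\Lambda_s(\cdot,x_j)=\{0,y_j\}\quad\text{or}\quad\{0,y_j,x_j,x_{j+1}\}\qquad(0\le j\le N).
$$

Also $\Lambda_s(\cdot,y_{j-1})=\{0,x_j\}$ for $1\le j\le N$, and $\Lambda_s(\cdot,0)=V$. All other slices $\Lambda_s(\cdot,c)$ equal $\{0\}$. Each of these is a subgroup.

Let $s$ be even. For $1\le j\le N$, we have $z_{2j-1}\in\Lambda_s$ if and only if $z_{2j}\in\Lambda_s$. Thus

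$$
\Lambda_s(x_j,\cdot)=\{0,y_{j-1}\}\quad\text{or}\quad\{0,y_{j-1},x_{j-1},x_j\}.
$$

Also $\Lambda_s(x_0,\cdot)=\{0,x_0\}$, $\Lambda_s(x_{N+1},\cdot)=\{0,x_N\}$, $\Lambda_s(y_j,\cdot)=\{0,x_j\}$ for $0\le j\le N$, and $\Lambda_s(0,\cdot)=V$. All other slices $\Lambda_s(h,\cdot)$ equal $\{0\}$. Again each is a subgroup.

Lemma 5 now gives $\mathcal M_0\subset[\Lambda_0]$. If $\mathcal M_t\subset[\Lambda_{2t}]$, it gives $\operatorname{alg}(\mathcal M_t)\subset[\Lambda_{2t+1}]$ and then $\mathcal M_{t+1}\subset[\Lambda_{2t+2}]$. ∎

#### The solution

Put $L=\frac12\log\kappa$, so that $q=\tanh L\le L$. Set

$$
\delta=\frac q{40k\kappa},\qquad\nu=L-\delta,\qquad s_j=(\tanh\nu)^j\sinh\delta,\qquad\tau_j=s_j\cosh\nu,\qquad\tau=\tau_0.
$$

Then $\nu\ge(1-\frac1{40k})L>0$, $0<\tau_j\le\tau$, and $s_j\sinh\nu=\tau_{j+1}$. We have $\delta\le1/40$, $\delta\le\sinh\delta\le\frac32\delta$, and $\frac12e^\nu\le\cosh\nu\le e^\nu$. These give

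$$
0.48\sqrt\kappa\,\delta\le\tau\le\tfrac32\sqrt\kappa\,\delta=\frac{3q}{80k\sqrt\kappa}. \tag{10}
$$

Define $\Theta^*=\sum_{c\in V}B_c\otimes\Pi_c$, where

$$
\begin{aligned}
B_{x_j}&=\big(\cosh\nu\,I+\sinh\nu\,P_{y_j}\big)\Big(\sqrt{1+s_j^2}\,I+s_jP_{x_j}\Big)&&(0\le j\le N),\\
B_{y_{j-1}}&=I+\tau P_{x_j}&&(1\le j\le N),\\
B_0&=I+\tau\textstyle\sum_{j=1}^NP_{x_j},
\end{aligned}
$$

and $B_c=I$ for all other $c$.

**Lemma 7.** *The extreme eigenvalues of $\Theta^*$ are $\kappa^{-1/2}$ and $\kappa^{1/2}$.*

*Proof.* The spectrum of $\Theta^*$ is the union of the spectra of the $B_c$. The elements $x_j,y_j$ are linearly independent over $\mathbb F_2$. So the commuting involutions $P_{x_j},P_{y_j}$ take all four pairs of eigenvalues $\pm1$. The eigenvalues of $B_{x_j}$ are therefore $\exp(\pm\nu\pm\operatorname{arsinh}s_j)$. They lie in $[e^{-L},e^L]$, and both endpoints occur for $j=0$.

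Every other block has its spectrum in $[1-N\tau,1+N\tau]$. By (10) and $N\le3k$,

$$
N\tau\le\frac q2\le\frac{\kappa-1}{\kappa+\sqrt\kappa}=1-\kappa^{-1/2}\le\kappa^{1/2}-1.\qquad∎
$$

#### The data

**Lemma 8.** *Let $\rho=2\tau/M$. There is a positive definite $S\in[\Lambda_0]$ for which $\Theta^*$ solves (1).*

*Proof.* The space $[\Lambda_{2N+1}]$ contains $\Theta^*$, and it is an algebra by the proof of Lemma 6. It therefore contains $W^*=(\Theta^*)^{-1}=\sum_cB_c^{-1}\otimes\Pi_c$. Moreover,

$$
B_{x_j}^{-1}=\big(\cosh\nu\,I-\sinh\nu\,P_{y_j}\big)\Big(\sqrt{1+s_j^2}\,I-s_jP_{x_j}\Big).
$$

Expand $B_{x_j}$ and its inverse using $P_{y_j}P_{x_j}=P_{x_{j+1}}$. For $1\le j\le N$, the coefficients on the interior links are as follows.

| | $E(z_{2j-1})=E(x_j,x_{j-1})$ | $E(z_{2j})=E(x_j,x_j)$ |
|---|---|---|
| $\Theta^*$ | $\tau_j$ | $\tau_j$ |
| $W^*$ | $\tau_j$ | $-\tau_j$ |

We now define the entry of $Z$ at the position $((u,v),(u',v'))$. All characters below are evaluated at $v+v'$.

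*Positions with $u+u'=x_j$ for some $1\le j\le N$.* The entry of $\Theta^*$ is

$$
\frac1M\Big(\tau(1+\chi_{y_{j-1}})+\tau_j(\chi_{x_{j-1}}+\chi_{x_j})\Big).
$$

Let the entry of $Z$ be

$$
\frac1M\Big(\tau(1+\chi_{y_{j-1}})+\tau_j(\chi_{x_{j-1}}-\chi_{x_j})\Big). \tag{11}
$$

Recall that $\chi_{y_{j-1}}=\chi_{x_{j-1}}\chi_{x_j}$. If $\chi_{y_{j-1}}=1$, the entry of $\Theta^*$ is $2(\tau\pm\tau_j)/M\ge0$, and that of $Z$ is $\rho$. If $\chi_{y_{j-1}}=-1$, the entry of $\Theta^*$ is zero, and that of $Z$ has absolute value $2\tau_j/M\le\rho$.

*All other positions.* Let $\Theta'$ be $\Theta^*$ with the preceding positions set to zero, and let $Z$ agree here with $\rho\operatorname{sgn}(\Theta')$. The sign is taken entrywise, with $\operatorname{sgn}0=0$. Forming $\Theta'$ deletes exactly the terms $E(x_j,c)$ with $1\le j\le N$, and these include all interior links. Hence $\Theta'\in[\Lambda_0]$. This space is closed under entrywise functions, so $\operatorname{sgn}(\Theta')\in[\Lambda_0]$ too.

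The two cases show that $Z$ is symmetric and belongs to $\rho\,\partial\|\Theta^*\|_1$. By (11) and the table, both $Z$ and $W^*$ differ from

$$
\sum_{j=1}^N\tau_j\big(E(z_{2j-1})-E(z_{2j})\big)
$$

by an element of $[\Lambda_0]$. Thus $S=W^*-Z$ lies in $[\Lambda_0]$, and (2) holds.

It remains to check that $S\succ0$. The entries of $Z$ vanish unless $u+u'$ is one of the $2N+4$ elements $0,x_0,\dots,x_{N+1},y_0,\dots,y_N$. Each row therefore has at most $(2N+4)M$ nonzero entries, each of absolute value at most $\rho$. By (10),

$$
\|Z\|_2\le(2N+4)M\rho=(8k+12)\tau\le20k\tau\le\frac{3}{4\sqrt\kappa}.
$$

By Lemma 7, this is less than $\lambda_{\min}(W^*)=\kappa^{-1/2}$. ∎

#### The error

Take $S$ and $\rho$ from Lemma 8, and let $\Theta\in\mathcal M_k$. By Lemma 6, $\Theta\in[\Lambda_{2k}]$. The link $z_{2k+1}$ is not in $\Lambda_{2k}$, because $2k<2k+1<2N+1-2k$. Its coefficient in $\Theta^*$ is $\tau_{k+1}$, so

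$$
\langle\Theta^*-\Theta,\ E(z_{2k+1})\rangle=M\tau_{k+1}.
$$

The matrix $E(z_{2k+1})$ has Frobenius norm $\sqrt M$ and nuclear norm $M$. It follows that

$$
\|\Theta-\Theta^*\|_F\ge\sqrt M\,\tau_{k+1},\qquad\|\Theta-\Theta^*\|_2\ge\tau_{k+1}. \tag{12}
$$

Concavity of $\tanh$ on $[0,\infty)$ gives $\tanh\nu\ge(1-\frac1{40k})q$. By Bernoulli's inequality, $(\tanh\nu)^{k+1}\ge0.95\,q^{k+1}$. With (10), this yields

$$
\tau_{k+1}=\tau(\tanh\nu)^{k+1}\ge0.45\sqrt\kappa\,\delta\,q^{k+1}\ge\frac{\sqrt\kappa\,q^{k+2}}{100\,k\kappa}.
$$

Finally, $\|\Theta^*\|_2=\sqrt\kappa$, $\|\Theta^*\|_F\le M\sqrt\kappa$, and $\sqrt M\le\sqrt{32k}<6\sqrt k$. Substituting these into (12) gives both inequalities of Theorem 3. ∎
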